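# Slow Feature Analysis with Independent Units Yields Localized Complex Cells on Finely Resolved Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Slow feature analysis reproduces many properties of complex cells, but its receptive fields fill the whole image patch. Sprekeler and Wiskott (2011) suggested that statistical independence might remove this defect. We prove that it does for Gaussian $1/f^2$ noise under translation, rotation, and zoom. Each of $J$ units may be an arbitrary function of its own band-pass linear subunits, and the subunits of different units must be exactly independent. If $J$ exceeds a threshold and the resolution is then high enough, every unit of every slowest code is a phase-invariant energy detector, localized in position, orientation, and spatial frequency. Up to constants, its widths scale as $J^{-1/4}$ and are proportional to the speeds of translation, rotation, and zoom. The units tile the available range of positions, orientations, and frequencies. Neither sparseness nor higher-order image statistics are involved.

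## 1 Introduction

A complex cell in primary visual cortex responds to a small region of the visual field and a limited range of orientations and spatial frequencies, and it is largely indifferent to phase (Hubel & Wiesel, 1962). Two kinds of theory account for parts of this description. Sparse coding and independent subspace analysis produce localized receptive fields, but they depend on the non-Gaussian structure of natural images (Olshausen & Field, 1996; Hyvärinen & Hoyer, 2000). Slow feature analysis (SFA; Wiskott & Sejnowski, 2002) produces phase invariance and orientation tuning, even from moving noise (Berkes & Wiskott, 2005), but its receptive fields are not localized.

Sprekeler and Wiskott (2011) explained the second group of findings analytically, assuming that the units are quadratic and translation invariant. They argued that slowness favors large receptive fields and suggested that localization needs a further ingredient, such as sparseness or independence in place of decorrelation. Later work has reinforced the difficulty. Lies, Häfner, and Bethge (2014) found that slow subspace energies behave like a generalized Fourier power spectrum. Torralba and Weiss (2026) proved that squared Fourier coefficients optimize a contrastive objective under cyclic shifts and other simple augmentations. They observed more localized filters under richer augmentations, which their theory does not cover. To our knowledge, no earlier theorem derives localized complex cells from slowness.

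Here we do so, with independence as the additional constraint. The images are Gaussian $1/f^2$ noise, whitened and seen through a square band-pass aperture. They move by global translation, rotation, and zoom. We ask for the $J$ slowest units with exactly independent subunits, assuming nothing about the nonlinearity of a unit or the shape of its subunits. Above a threshold in $J$, and at a resolution that is high enough for the given $J$, all optimal units are localized energy detectors (Theorem 2). On these images independence alone cannot select receptive fields, because all orthogonal sets of filters are equally independent. Localization comes from the two principles acting together.

The architecture is that of independent and slow subspace analysis (Hyvärinen & Hoyer, 2000; Kayser, Einhäuser, Dümmer, König, & Körding, 2001), with the subspace dimensions and nonlinearities left free. Slowness and independence have also been combined for source separation (Blaschke, Zito, & Wiskott, 2007). The view of position, orientation, and scale as a phase space appears in Sarti, Citti, and Petitot (2008). Our proof leads to the optimal partition problem for Dirichlet eigenvalues (Conti, Terracini, & Verzini, 2005; Caffarelli & Lin, 2007). Geng and Lin (2020) and Cen (2026) analyze its total energy when there are many cells, whereas we need estimates for each individual cell.

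Section 2 states the learning problem. Section 3 shows that its solutions have degree at most two, for a general class of transformations. Section 4 treats images and proves the main theorem. Two longer arguments are given in the appendixes.

## 2 Slow Feature Analysis with Independent Units

After whitening, a Gaussian image ensemble is a white noise $X$ on a real Hilbert space of linear filters. The responses $X(w)$ are jointly Gaussian, with mean zero and covariance $(w,w')$. Each of finitely many transformations acts on the filters through a group of orthogonal operators $e^{tG_\alpha}$, and therefore leaves the ensemble invariant. We take the velocities of the transformations to be uncorrelated and independent of the image, and we absorb their root mean square values into the generators $G_\alpha$.

For a square-integrable function $y$ of $X$, let $y^{\alpha,t}$ be the function obtained by replacing every filter $w$ with $e^{tG_\alpha}w$. The slowness objective of Sprekeler and Wiskott (2011, equation 3.25) is
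$$
\Delta(y)=\sum_\alpha\lim_{t\to0}t^{-2}\big\langle (y^{\alpha,t}-y)^2\big\rangle\in[0,\infty]. \tag{2.1}
$$
We study the following problem.

*Given a finite-dimensional space $\mathcal S$ of filters in the domain of the generators, find subspaces $V_1,\dots,V_J\subset\mathcal S$ and measurable functions $y_j$ of the responses $X(w)$, $w\in V_j$, that minimize $\sum_j\Delta(y_j)$ under the constraints*
$$
\langle y_j\rangle=0,\qquad \langle y_j^2\rangle=1,\qquad V_i\perp V_j\quad(i\ne j). \tag{2.2}
$$

We call $y_j$ a *unit*, the filters in $V_j$ its *subunits*, and a minimizing family an *optimal code*. Orthogonality says exactly that the subunit responses of different units are independent. The units are optimized jointly, since in a sequential scheme the first could take all the subunits.

A symmetric operator $A$ on $\mathcal S$ with Hilbert–Schmidt norm $\|A\|=1$ defines the normalized quadratic form
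$$
y_A=2^{-1/2}\,(X^TAX-\operatorname{tr}A). \tag{2.3}
$$
By the Craig–Sakamoto theorem, $y_A$ and $y_{A'}$ are independent if and only if $AA'=0$ (see Driscoll & Gundberg, 1986). Thus, whenever the optimal codes consist of quadratic forms, they are also precisely the solutions of quadratic SFA with *independent outputs*.

## 3 Theory

### 3.1 Notation

Fix a subspace $V\subset\mathcal S$, with orthogonal projection $P$. The Wiener chaos expansion identifies a function $y$ of its responses, with zero mean and unit variance, with a sequence of symmetric tensors $F_n\in V^{\otimes n}$, $n\ge1$, satisfying $\sum\|F_n\|^2=1$. Orthogonal operators act on these tensors through their tensor powers (Janson, 1997, chapter 4). Hence
$$
\Delta(y)=\sum_{n\geq1}E_n(F_n),\qquad E_n(F)=\sum_\alpha\Big\|\sum_{i=1}^nG_\alpha^{(i)}F\Big\|^2, \tag{3.1}
$$
where $G_\alpha^{(i)}$ acts on the $i$th factor. In particular, $\Delta(y_A)=E_2(A)$.

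On $V$ write $G_\alpha=g_\alpha+q_\alpha$, where $g_\alpha=PG_\alpha$ is antisymmetric and $q_\alpha=(1-P)G_\alpha$. Set $B=\sum_\alpha q_\alpha^Tq_\alpha$. Regard a symmetric tensor $F$ as a matrix from $V^{\otimes(n-1)}$ to $V$, and let $g'_\alpha$ be the sum of the actions of $g_\alpha$ on the $n-1$ factors. The $n$ terms containing $q_\alpha$ are orthogonal to each other and to $V^{\otimes n}$, so
$$
E_n(F)=\sum_\alpha\|g_\alpha F-Fg'_\alpha\|^2+n\operatorname{tr}(BFF^T). \tag{3.2}
$$

If $g$ is antisymmetric and $S$ is symmetric with eigenvalues $s_i$, then $[g,S]$ has entries $g_{ij}(s_j-s_i)$ in an eigenbasis of $S$. Therefore
$$
\|[g,|S|]\|\le\|[g,S]\|,\qquad\text{and hence}\qquad E_2(|A|)\le E_2(A). \tag{3.3}
$$

### 3.2 The Slowest Function Has Degree at Most Two

Sprekeler and Wiskott expected that richer function spaces would not improve on the tuning of their quadratic solutions. For Gaussian input, there is an exact statement about the slowest function.

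**Theorem 1.** *Suppose that $V\neq0$ contains no nonzero subspace invariant under all $G_\alpha$. Then $\Delta$ attains its minimum among the zero-mean, unit-variance functions of the responses in $V$. Every minimizer is a polynomial of degree at most two.*

**Proof.** Let $e_n$ be the minimum of $E_n$ over symmetric tensors of norm one. By equation 3.1, it suffices to show that $e_n>e_2$ for $n\ge3$.

Take such a tensor $F$ and put $A=(FF^T)^{1/2}$ and $A'=(F^TF)^{1/2}$, so that $\|A\|=1$. Following Araki and Yamagami (1981), apply inequality 3.3 to $S=\begin{pmatrix}0&F\\F^T&0\end{pmatrix}$ and $\operatorname{diag}(g_\alpha,g'_\alpha)$. This gives
$$
\|[g_\alpha,A]\|^2+\|[g'_\alpha,A']\|^2\le2\|g_\alpha F-Fg'_\alpha\|^2 .
$$

For positive semidefinite matrices $\rho,\sigma$, the quantity $\operatorname{tr}(\rho^{1/2}\sigma^{1/2})$ does not decrease when the same partial trace is applied to both (Lieb, 1973; Uhlmann, 1977). Equivalently, $\|\rho^{1/2}-\sigma^{1/2}\|$ does not increase. Since $F$ is symmetric, tracing out all but one factor sends $A'^2$ to $A^2$. Consequently,
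$$
\|A-e^{tg_\alpha}Ae^{-tg_\alpha}\|\le\|A'-e^{tg'_\alpha}A'e^{-tg'_\alpha}\| .
$$
Dividing by $t$ and letting $t\downarrow0$ yields $\|[g_\alpha,A]\|\le\|[g'_\alpha,A']\|$. Equation 3.2 now implies
$$
E_n(F)\ge E_2(A)+(n-2)\operatorname{tr}(BA^2), \tag{3.4}
$$
a matrix analogue of the inequality of Hoffmann-Ostenhof and Hoffmann-Ostenhof (1977).

Suppose that $E_n(F)\le e_2$. Then $A$ minimizes $E_2$ and $BA=0$. Testing the eigenvalue equation for $A$ against the identity of $V$ gives $e_2\operatorname{tr}A=2\operatorname{tr}(BA)=0$. Thus $e_2=0$, so $[g_\alpha,A]=0$ and $q_\alpha A=0$ for all $\alpha$. The range of $A$ is then invariant, contrary to assumption. ∎

## 4 An Application to Complex Cell Receptive Fields

### 4.1 Assumptions

**Images and transformations.** The images are Gaussian with power spectrum proportional to $|\xi|^{-2}$, an ensemble that is invariant under translation, rotation, and zoom. After whitening, the filter space is $L^2(\mathbb R^2)$ and the generators are
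$$
G_1=v\partial_1,\quad G_2=v\partial_2,\quad G_3=\omega(x_1\partial_2-x_2\partial_1),\quad G_4=\zeta(x\cdot\nabla+1), \tag{4.1}
$$
with $v,\omega,\zeta>0$. Theorem 1 applies to every nonzero $V$, because $\partial_1$ has no eigenfunction in $L^2$.

**Available filters.** The whitened image is seen on the patch $\Omega=(-R,R)^2$, in a frequency band of logarithmic width $b>0$. Let $\mathcal S=\mathcal S_K$ be spanned by the sine modes
$$
1_\Omega(x)\sin(\xi_1(x_1+R))\sin(\xi_2(x_2+R)),\qquad \xi\in\tfrac{\pi}{2R}\mathbb N^2,\quad K<|\xi|<e^bK .
$$
We call $K$ the resolution and write $\mathcal A=\{k:1<|k|<e^b\}$. Fix any $\kappa$ with
$$
\max(\omega,\zeta)\,R\le\kappa v. \tag{4.2}
$$
Throughout, $c$ and $C$ are positive constants that depend only on $\kappa$.

**Profiles.** An operator $A$ on $\mathcal S_K$ has a kernel $A(x,x')$. Its Weyl symbol is
$$
a(r,k)=\frac K{2\pi}\int A(r+\rho/2,\,r-\rho/2)\,e^{-iKk\cdot\rho}\,d\rho . \tag{4.3}
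$$
The map $A\mapsto a$ preserves $L^2$ norms. For symmetric $A$, the symbol is real and even in $k$. It is the weight that the unit gives to image energy at position $r$ and wave vector $Kk$.

Write $k=e^s(\cos\theta,\sin\theta)$, with $\theta$ taken modulo $\pi$, and divide each coordinate by its speed:
$$
z=(r_1/v,\ r_2/v,\ \theta/\omega,\ s/\zeta).
$$
The *profile* of $y_A$ is $u(z)=v\sqrt{2\omega\zeta}\,e^sa(r,k)$. Then $u^2$ is a probability density, and we call its integral over a set the *weight* of that set. The patch and the band correspond to
$$
D=(-R/v,R/v)^2\times\big(\mathbb R/\tfrac\pi\omega\mathbb Z\big)\times(0,b/\zeta).
$$
Distances refer to the flat metric in $z$. A *slab* of width $d$ is a set on which one coordinate is confined to an interval of length $d$. The two relevant scales are
$$
L=\min\Big(\frac{2R}v,\frac\pi\omega,\frac b\zeta\Big),\qquad \ell=\Big(\frac{|D|}J\Big)^{1/4}=\Big(\frac{4\pi bR^2}{v^2\omega\zeta J}\Big)^{1/4}. \tag{4.4}
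$$

**Gratings.** The response of a quadratic unit to the grating $\cos(\xi\cdot x+\phi)$, measured from its response to a blank image, has the form $R_0(\xi)+R_2(\xi)\cos(2\phi+\phi_\xi)$. Here $R_0$ is the tuning curve and $R_2$ is the modulation by phase.

### 4.2 Localized Receptive Fields

**Theorem 2.** *For every $\kappa$ there are $c,C>0$ with the following property. Let the parameters of section 4.1 satisfy condition 4.2, and let $J\ge1$ and $\eta>0$. There is a $K_0$, depending on these data, such that for $K\ge K_0$ optimal codes exist and all their units are quadratic forms.*

*If $\ell\le cL$, every optimal code also has the following properties.*

*(a) Energy detectors. Each unit has the form*
$$
y_j=\pm\sum_mp_{jm}\big(X(w_{jm})^2-1\big)
$$
*with orthonormal subunits $w_{jm}$ and all $p_{jm}>0$. Moreover, $c\le\ell^2\Delta(y_j)\le C$.*

*(b) Localization. Each unit has a center $z_j\in D$ such that its profile satisfies*
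$$
\int_{\operatorname{dist}(z,z_j)>t\ell}u_j^2\,dz\le Ce^{-ct}+\eta\qquad\text{for all }t\ge0 .
$$
*Conversely, every slab of width $t\ell$ has weight at most $Ct+\eta$.*

*(c) Tiling. Every point of $D$ is within distance $C\ell$ of a center. Every ball of radius $\ell$ contains at most $C$ centers.*

*(d) Phase invariance. For each unit, $\int_{K\mathcal A}R_2^2\,d\xi\le\eta\int_{K\mathcal A}R_0^2\,d\xi$.*

*If instead $\ell>cL$, then for every unit of an optimal code, every slab of width $tL$ has weight at most $Ct+\eta$.*

Part (b) fixes the three widths of every unit, up to constant factors:
$$
\text{receptive field size}\asymp v\ell,\qquad \text{orientation bandwidth}\asymp\omega\ell,\qquad \text{log-frequency bandwidth}\asymp\zeta\ell. \tag{4.5}
$$
The condition $\ell\le cL$ says that $J$ exceeds a constant multiple of $|D|/L^4$. This threshold has the right order. For example, if $L=2R/v$, so that translation dominates, then below the threshold every receptive field spreads over a fixed fraction of the patch.

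### 4.3 An Optimal Partition Problem

In the variables $r,\rho$, the generators act on kernels as
$$
v\nabla_r,\qquad \omega(r^\perp\cdot\nabla_r+\rho^\perp\cdot\nabla_\rho),\qquad \zeta(r\cdot\nabla_r+\rho\cdot\nabla_\rho+2).
$$
Under the transform 4.3 they become the vector fields
$$
v\nabla_r,\qquad \omega(r^\perp\cdot\nabla_r+k^\perp\cdot\nabla_k),\qquad \zeta(r\cdot\nabla_r-k\cdot\nabla_k). \tag{4.6}
$$
Thus $\Delta(y_A)$ is exactly the sum of the squared $L^2$ norms of these four derivatives of $a$. This expression does not contain $K$, and it requires no translation invariance of the unit.

In the coordinates $z$, set
$$
Y_1=\partial_1,\quad Y_2=\partial_2,\quad Y_3=\partial_3+\omega(z_1\partial_2-z_2\partial_1),\quad Y_4=-\partial_4+\zeta(z_1\partial_1+z_2\partial_2),
$$
and
$$
\mathcal E(u)=\sum_\alpha\int_D(Y_\alpha u)^2\,dz=\int_D\nabla u\cdot M(z)\nabla u\,dz. \tag{4.7}
$$
On profiles, the fields 4.6 act as $Y_1,Y_2,Y_3$, and $Y_4+\zeta$. Since $\operatorname{div}Y_4=2\zeta$, integration by parts shows that their total squared norm is $\mathcal E(u)-\zeta^2\|u\|^2$ for $u\in H^1_0(D)$.

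An *optimal partition* is a family $u_1,\dots,u_J\in H_0^1(D)$ that minimizes
$$
\sum_j\mathcal E(u_j)\qquad\text{subject to}\qquad\|u_j\|=1,\quad u_iu_j=0\ \text{ a.e. for } i\ne j. \tag{4.8}
$$

**Theorem 3.** *Fix $J$ and all parameters except $K$. For large $K$, optimal codes exist and consist of quadratic forms. Every sequence of optimal codes with $K\to\infty$ has a subsequence whose profiles converge in $L^2$ to an optimal partition $(u_j)$. Along this subsequence, $\Delta(y_j)\to\mathcal E(u_j)-\zeta^2$ for each $j$.*

The proof is in appendix A.

### 4.4 The Cells of an Optimal Partition

Disjointness does not by itself imply localization, since a cell could be long and thin or consist of distant pieces. We rule this out with a spectral gap.

Given an optimal partition, let $W_j$ be the space of functions in $H^1_0(D)$ that vanish almost everywhere on $\bigcup_{i\ne j}\{u_i\ne0\}$. Let $\lambda_j\le\mu_j$ be the two lowest eigenvalues of $\mathcal E$ on $W_j$. By optimality, $u_j$ is an eigenfunction for $\lambda_j$.

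**Theorem 4.** *Assume condition 4.2 and put $\ell_*=\min(\ell,L)$. In every optimal partition, $\lambda_j\le C\ell_*^{-2}$, and every slab of width $t\ell_*$ has weight at most $Ct$ under $u_j^2$. If $\ell\le cL$, then also*
$$
\mu_j-\lambda_j\ge c\ell^{-2},\qquad \lambda_j-\zeta^2\ge c\ell^{-2}, \tag{4.9}
$$
*and statements (b) and (c) of Theorem 2 hold with $\eta=0$.*

**Proof.** Rescale $z$ so that $\ell_*=1$, and keep the same names for the rescaled quantities. Then $L\ge1$. Condition 4.2 gives $\omega,\zeta\le2\kappa/L$, and on $D$,
$$
c\le M\le C,\qquad|\nabla M|\le C/L,\qquad|\nabla^2M|\le C/L^2 .
$$
On a four-dimensional box with sides in $[d,2d]$, we have the Sobolev inequality
$$
\|\psi\|_{L^4}^2\le C\big(\|\nabla\psi\|^2+d^{-2}\|\psi\|^2\big). \tag{4.10}
$$
For $d\le L$, such boxes tile $D$, so the inequality also holds on $D$.

*Step 1: Cell functions.* Call $\psi\in H_0^1(D)$ a *cell function* with value $\nu$ if $\|\psi\|=1$ and $\mathcal E(\psi,\varphi)=\nu\int\psi\varphi$ for every $\varphi\in H^1_0(D)$ that vanishes almost everywhere on $\{\psi=0\}$. Each $u_j$ is a cell function with value $\lambda_j$.

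Moser iteration with inequality 4.10 bounds $\|\psi\|_\infty$ in terms of $\nu$ and $\kappa$ (Gilbarg & Trudinger, 2001, section 8.5). It applies because its test functions $\psi\min(|\psi|,m)^p$ vanish where $\psi$ does. For Lipschitz $f$, testing with $f^2\psi$ gives
$$
\mathcal E(f\psi)=\nu\int f^2\psi^2+\int\psi^2\,\nabla f\cdot M\nabla f. \tag{4.11}
$$
Taking $\psi=u_j$ and subtracting from $f$ its mean under $u_j^2$, we obtain
$$
(\mu_j-\lambda_j)\operatorname{Var}_{u_j^2}(f)\le C\int u_j^2|\nabla f|^2. \tag{4.12}
$$

The space $W_j$ contains two cell functions $\psi',\psi''$ with $\psi'\psi''=0$ and values in $[\lambda_j,\mu_j]$. To see this, note that $|u_j|$ is also a lowest eigenfunction, and take an eigenfunction for $\mu_j$ orthogonal to it. If this eigenfunction changes sign, use its normalized positive and negative parts. Otherwise its product with $u_j$ vanishes, and we use it together with $u_j$.

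*Step 2: Upper bounds.* The domain contains $J$ disjoint cubes of side $1/2$. Hence some $j$ has $\lambda_j\le C$, and so $\|u_j\|_\infty\le C$.

Embed $D$ in $\mathbb R^5$ by a map $\iota$ that keeps $z_1,z_2,z_4$ and sends the periodic coordinate to a round circle of the same length. The components of $\iota$ are 1-Lipschitz, and $|\iota(z)-\iota(z')|\ge\frac2\pi\operatorname{dist}(z,z')$. Since $u_j^2$ is bounded, every ball of a certain fixed radius has weight at most $1/2$. Some component of $\iota$ therefore has variance at least $c$, and inequality 4.12 gives $\mu_j\le C$.

For any $i\ne j$, replacing $u_j,u_i$ by $\psi',\psi''$ gives an admissible family. Thus $\lambda_j+\lambda_i\le2\mu_j\le C$. Repeating the argument for each index shows that
$$
\lambda_i,\ \mu_i,\ \|u_i\|_\infty\le C\qquad\text{for all }i. \tag{4.13}
$$
The marginal density $p$ of any coordinate under $u_i^2$ satisfies $\sup p\le1/L+\int|p'|\le1+2\|\nabla u_i\|\le C$. This proves the slab estimate.

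From now on $\ell=1$, so that $|D|=J$, and $L$ is large.

*Step 3: No large cube is empty.* Some set $\{u_j\ne0\}$ has volume at most one. Hölder's inequality and inequality 4.10 with $d=L$ give $1\le C(\lambda_j+L^{-2})$. Hence $\max_j\lambda_j\ge c$.

Suppose that a cube $Q\subset D$ of side $d_0$ satisfies $\int_Q\sum_ju_j^2\le1/2$. Multiply all the $u_j$ by a function $f$ that equals one outside $Q$, vanishes on the concentric cube of half the side, and has $|\nabla f|\le C/d_0$. By equation 4.11, the sum of the Rayleigh quotients increases by at most $Cd_0^{-2}$. Now replace the function with the largest $\lambda_j$ by a bump in the inner cube, with quotient at most $Cd_0^{-2}$. If $d_0=d_0(\kappa)$ is large, the total has decreased, which is impossible. Therefore
$$
\int_Q\sum_ju_j^2>\tfrac12\qquad\text{for every cube }Q\subset D\text{ of side }d_0. \tag{4.14}
$$

*Step 4: The gap.* Using only steps 1 to 3, appendix B proves that $\mu_j-\lambda_j\ge c$ when $L$ is large enough.

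*Step 5: Localization and tiling.* Inequality 4.12 is now a Poincaré inequality for the probability measure $u_j^2\,dz$, with constant $C$. Such an inequality implies that a 1-Lipschitz function deviates from its mean by more than $t$ with probability at most $Ce^{-ct}$ (Gromov & Milman, 1983). Apply this to the five components of $\iota$, and choose $z_j\in D$ with $\iota(z_j)$ within distance $C$ of their mean. This proves the tail bound in (b).

In particular, half of the weight lies within distance $C$ of $z_j$. Hölder's inequality and inequality 4.10 give $1/2\le C(\lambda_j+L^{-2})$. Since $\zeta\le2\kappa/L$, the second bound in 4.9 follows.

Disjointness and the bounds 4.13 give $\sum_ju_j^2\le C$. A unit ball can therefore contain at most $C$ centers. Finally, suppose that no center is within distance $t$ of a point of $D$. Consider a cube of side $d_0$ in $D$ whose closure contains that point. Its total weight is at most $C\sum_{n\ge t-C}(n+1)^4e^{-cn}$. Inequality 4.14 forces $t\le C$. ∎

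### 4.5 Proof of Theorem 2

By Theorem 3, for large $K$ the profiles and $\Delta$-values of every optimal code are arbitrarily close to those of some optimal partition. Theorem 4 then gives (b), (c), the bounds on $\Delta$ in (a), and the statement for $\ell>cL$.

For the rest of (a), we must show that the operator $A_j$ of each unit is semidefinite. It minimizes $E_2$ on $V_j$. By inequality 3.3, so does $|A_j|$. Hence the positive and negative parts $A_j^\pm=(|A_j|\pm A_j)/2$ lie in the lowest eigenspace.

Suppose that both parts are nonzero along a sequence $K\to\infty$. Replacing $A_j$ by either part, normalized, gives two optimal codes that agree in all other units. Along a subsequence, they converge to two optimal partitions that agree in all other cells. Since $A_j^+A_j^-=0$, their $j$th functions have product zero (Lemma 1 in appendix A). Thus $\mu_j=\lambda_j$, contradicting the bound 4.9.

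For (d), omit the common factor $2^{-1/2}$ and expand the product of two cosines:
$$
R_0(Kk)=\frac\pi K\int a(r,k)\,dr,\qquad R_2(\xi)=\frac12\Big|\int m(r)e^{2i\xi\cdot r}dr\Big|,
$$
where $m(r)=\int A(r+\rho/2,r-\rho/2)\,d\rho$. The gap implies that every limiting profile has one sign. Therefore
$$
\int_{K\mathcal A}R_0^2\,d\xi=\pi^2\int_{\mathcal A}\Big(\int a\,dr\Big)^2dk
$$
stays bounded away from zero as $K\to\infty$. On the other hand, $\rho$ ranges over a set of area at most $16R^2$, so $\|\nabla m\|^2\le16R^2\Delta(y_A)/v^2$. By Plancherel's theorem, $\int|\xi|^2R_2^2\,d\xi$ stays bounded. Hence $\int_{K\mathcal A}R_2^2\,d\xi=O(K^{-2})$. ∎

## 5 Discussion

### 5.1 Why Independence Localizes

Decorrelated units can all use the whole patch, provided that their profiles oscillate in different ways. Independent units must divide the space of positions, orientations, and frequencies among themselves. A unit could keep the whole patch by accepting a very narrow range of orientations and frequencies, but rotation and zoom would then make it vary quickly. The best compromise is a cell that the stimulus takes about equally long to cross in each direction, and $\ell$ is that crossing time.

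The argument of Sprekeler and Wiskott that slowness favors large receptive fields thus describes a unit that has no competitors. With enough competitors, global transformations suffice for localization.

### 5.2 Limitations and Future Work

The images are Gaussian, and independence is exact. We make no claim about natural images or about a soft penalty on dependence. The results concern global optima, not the convergence of a learning rule.

The resolution $K_0$ comes from a compactness argument and depends on $J$. In this regime each unit pools many subunits. The theorem therefore does not cover codes made of filter pairs, such as those of Lies et al. (2014). Estimates that hold with a bounded number of subunits per unit would be the most useful extension. We have also determined only the size of the cells, not their exact shape.

### 5.3 Experimental Predictions

Within the model, the relations 4.5 make the rearing experiment proposed by Sprekeler and Wiskott quantitative. Up to constants, the ratio of orientation bandwidth to log-frequency bandwidth is $\omega/\zeta$. The ratio of receptive field size to orientation bandwidth is $v/\omega$. Neither ratio depends on the number of units.

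With the other parameters fixed, receptive field size scales as $v^{1/2}(\omega\zeta)^{-1/4}$, as long as condition 4.2 holds and $\ell\le cL$. Substantially faster rotation or zoom should therefore produce *smaller* receptive fields, even when the ensemble of static images is unchanged.

## Appendix A: The High-Resolution Limit

Let $\operatorname{Op}(a)$ have kernel $(K/2\pi)^2\int a(\frac{x+x'}2,k)e^{iKk\cdot(x-x')}dk$. Equation 4.3 then says that $A=(2\pi/K)\operatorname{Op}(a)$. We use the following facts for fixed Schwartz symbols (Zworski, 2012, chapter 4).

- The operator norm of $\operatorname{Op}(a)$ is bounded as $K\to\infty$.
- $\operatorname{tr}(\operatorname{Op}(a)\operatorname{Op}(a'))=(K/2\pi)^2\int aa'$.
- The symbol of $\operatorname{Op}(a)\operatorname{Op}(a')$ tends to $aa'$ in the Schwartz topology. If $a$ is constant near the compact support of $a'$, the error is $O(K^{-m})$ for every $m$.

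In this appendix, implicit constants may depend on all parameters except $K$.

### A.1 Compactness

**Lemma 1.** *Let $A_K$ be symmetric operators on $\mathcal S_K$ with $\|A_K\|=1$ and bounded $E_2(A_K)$, where $K\to\infty$. Along a subsequence, their profiles converge in $L^2$ to some $u\in H_0^1(D)$, and $\mathcal E(u)-\zeta^2\le\liminf E_2(A_K)$. If two such sequences satisfy $A_KA'_K=0$, their limits satisfy $uu'=0$.*

**Proof.** The symbol $a_K$ vanishes for $r\notin\overline\Omega$. We first show that its weight outside any neighborhood of $\overline{\mathcal A}$ in $k$ tends to zero.

Let $\hat A(\xi,\xi')$ be the kernel of $A_K$ in the Fourier basis. By Plancherel's theorem, the distribution of $k$ under $a_K^2$ equals that of $(\xi+\xi')/2K$ under $|\hat A|^2$. The translation terms of $E_2$ give $\int|\xi-\xi'|^2|\hat A|^2=O(1)$. It therefore suffices to show that the weight of $\{\operatorname{dist}(\xi/K,\mathcal A)\ge\delta\}$ tends to zero for each $\delta>0$.

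Choose $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$, equal to one at distance at least $\varepsilon$ from the boundary. The kernel vanishes for $x\notin\Omega$. Integrating along the directions $(e_i,e_i)$ gives
$$
\|(1-\chi(x))A_K\|\le 4\varepsilon\|(\nabla_x+\nabla_{x'})A_K\|=O(\varepsilon).
$$
On $\Omega$, each $w\in\mathcal S_K$ is a sum $\sum_nw_ne^{in\cdot x}$ over $n\in\frac\pi{2R}\mathbb Z^2\cap K\mathcal A$, with $\sum|w_n|^2=\|w\|^2/|\Omega|$. Thus $\widehat{\chi w}(\xi)=\sum_nw_n\hat\chi(\xi-n)$. The Cauchy–Schwarz inequality gives
$$
\int_{\operatorname{dist}(\xi/K,\mathcal A)\ge\delta}|\widehat{\chi w}|^2\le\frac{\|w\|^2}{|\Omega|}\Big(\sup_\xi\sum_n|\hat\chi(\xi-n)|\Big)\int_{|p|\ge\delta K}|\hat\chi(p)|\,dp=o(1)\|w\|^2 .
$$
Apply this to $w=A_K(\cdot,x')$, integrate over $x'$, and then let $\varepsilon\to0$. This proves the concentration claim.

The fields 4.6 span all directions wherever $k\ne0$, so $a_K$ is locally bounded in $H^1$ there. Rellich's theorem and the concentration claim give a subsequence that converges in $L^2(\mathbb R^4)$. Its limit is in $H^1$ and vanishes outside $\overline\Omega\times\overline{\mathcal A}$. The limiting profile therefore lies in $H^1_0(D)$, and weak lower semicontinuity gives the energy bound.

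For $\varphi\in C_c^\infty(\mathbb R^4)$, consider the bilinear forms
$$
(a,a')\mapsto(2\pi/K)^2\operatorname{tr}\big(\operatorname{Op}(a)\operatorname{Op}(a')\operatorname{Op}(\varphi)\big).
$$
They are uniformly bounded on $L^2\times L^2$, and they converge to $\int aa'\varphi$ for Schwartz symbols. They therefore have the same limit along $L^2$-convergent sequences. If $A_KA_K'=0$, this limit is zero for every $\varphi$. ∎

### A.2 Construction of Independent Units

**Lemma 2.** *Let $(u_j)$ satisfy the constraints in 4.8, and let $\varepsilon>0$. For large $K$, there are symmetric operators on $\mathcal S_K$ with norm one, orthogonal ranges, and total $\Delta$-value at most $\sum_j(\mathcal E(u_j)-\zeta^2)+\varepsilon$.*

**Proof.** We may assume that $u_j\ge0$. Approximate $u_j$ in $H^1$ by nonnegative $\varphi_j\in C_c^\infty(D)$. The functions $(\varphi_j-\sum_{i\ne j}\varphi_i-\delta)_+$ have disjoint compact supports. They converge to $u_j$ in $H^1$ as $\varphi_i\to u_i$ and $\delta\downarrow0$. After mollifying and normalizing, we may thus assume that the corresponding symbols $a_j$ are smooth, with disjoint compact supports in $\Omega\times\mathcal A$.

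Put $A_j=(2\pi/K)\operatorname{Op}(a_j)$. This operator is real and symmetric, has norm one, and satisfies $E_2(A_j)=\mathcal E(u_j)-\zeta^2$. Call an operator *negligible* if both its Hilbert–Schmidt norm and its $E_2$-value are $O(K^{-m})$ for every $m$. For operators on $\mathcal S_K$ the first condition suffices, because the generators have norm $O(K)$ on that space.

Let $P$ now denote the projection onto $\mathcal S_K$. We claim that $A_j-PA_jP$ is negligible. Take $\chi\in C_c^\infty(\Omega)$ equal to one near the projection of $\operatorname{supp}a_j$ onto $\Omega$. The kernel of $A_j$ decays rapidly in $K|x-x'|$. Hence $A_j-\chi A_j\chi$ is $O(K^{-m})$ in every Schwartz seminorm.

The Fourier kernel $\hat A_j(\xi,\xi')$ is a constant multiple of $K^{-1}$ times the Fourier transform of $a_j$ in $r$, evaluated at $(\xi-\xi',(\xi+\xi')/2K)$. It is therefore $O((K+|\xi|+|\xi'|)^{-m})$ unless both $\xi$ and $\xi'$ lie in $K\mathcal A$. The same holds for $\chi A_j\chi$. The double sine coefficients of $\chi A_j\chi$ are fixed linear combinations of its Fourier values at reflected wave vectors. Those outside the band thus contribute a negligible operator, which proves the claim.

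It remains to make the ranges exactly orthogonal. Choose a real symbol $\beta\in C_c^\infty(\mathbb R^4)$, even in $k$, that equals $j$ near $\operatorname{supp}a_j$ for each $j$. Put $S=P\operatorname{Op}(\beta)P$ and $\tilde A_j=PA_jP$. The claim and the composition rule give $\|(S-j)\tilde A_j\|=O(K^{-m})$.

Let $\Pi_j$ be the spectral projection of $S$ for the interval $(j-\frac12,j+\frac12)$. Then
$$
\|(P-\Pi_j)\tilde A_j\|\le2\|(S-j)\tilde A_j\| .
$$
The operators $\Pi_j\tilde A_j\Pi_j$ have orthogonal ranges and differ negligibly from $A_j$. Normalizing them completes the proof. ∎

### A.3 Proof of Theorem 3

By Theorem 1, the least $\Delta$-value on a subspace $V$ is $\min(e_1,e_2)$. This depends continuously on $V$. The set of $J$-tuples of orthogonal nonzero subspaces is compact, so optimal codes exist once $\dim\mathcal S_K\ge J$.

Lemma 2 bounds their total $\Delta$-value as $K\to\infty$. However, $e_1\ge v^2K^2$ on every subspace of $\mathcal S_K$. For large $K$, optimal units therefore have no linear component and are quadratic forms.

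By Lemma 1, their profiles converge along a subsequence to a family that satisfies the constraints in 4.8. The lower bounds of Lemma 1 and the upper bound of Lemma 2 show that this family is optimal and that the total $\Delta$-value converges. Since each term satisfies its own lower bound, each term converges. ∎

## Appendix B: The Spectral Gap

We use the normalization and steps 1 to 3 of section 4.4. If the gap were small, half of a cell could be discarded at almost no cost, leaving a hole in an almost optimal partition. We exclude this by unique continuation. Almgren-type frequency functions are standard for optimal partitions (Caffarelli & Lin, 2007). We use the Gaussian version due to Poon (1996).

### B.1 A Limit with a Hole

Suppose that step 4 fails. There is then a sequence of problems, indexed by $m$ and with the same $\kappa$, in which $L_m\to\infty$ and some cell has $\delta_m=\mu_j-\lambda_j\to0$.

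Replace $u_j$ by $\psi'$, and call the resulting family $(\psi_i)$. It consists of disjointly supported cell functions with values $\nu_i\le C$. Its total energy exceeds the minimum by at most $\delta_m$. Extend the functions by zero and set
$$
U_m=\sum_i|\psi_i|,\qquad T_m=\sum_i\nabla\psi_i\otimes\nabla\psi_i=\nabla U_m\otimes\nabla U_m,\qquad \Lambda_m=\sum_i\nu_i\psi_i^2 .
$$
Then $U_m\le C$ and $0\le\Lambda_m\le CU_m^2$. Moreover, $U_m$ vanishes on $\{\psi''\ne0\}$.

Tile the domain by boxes $Q$ with sides in $[1,2]$. Hölder's inequality and inequality 4.10 on each box give
$$
1=\|\psi''\|^2\le C\max_Q|Q\cap\{\psi''\ne0\}|^{1/2}.
$$
Translate a maximizing box to the origin and unroll the periodic coordinate. The domains $D_m$ become products of intervals. Along a subsequence, they converge to an open convex set $D_\infty$, and the coefficients $M_m$ converge in $C^2_{\rm loc}$ to a constant positive definite matrix. After a linear change of variables, this matrix is the identity.

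For $\varphi\in C_c^\infty(\mathbb R^4)$ and large $m$, test the equation for $\psi_i$ with $\varphi\psi_i$ and sum over $i$:
$$
\int\varphi\,M_m:T_m=\int\varphi\Lambda_m+\frac12\int U_m^2\operatorname{div}(M_m\nabla\varphi).
$$
This bounds $T_m$ locally. Along a further subsequence, $U_m\to U$ weakly in $H^1_{\rm loc}$ and strongly in $L^2_{\rm loc}$. Also $T_m\to T$ and $\Lambda_m\to\Lambda$ weakly as measures. The function $U$ is bounded, $T$ has uniformly bounded mass on unit balls, and
$$
T\ge\nabla U\otimes\nabla U,\qquad 0\le\Lambda\le CU^2,\qquad\operatorname{tr}T=\Lambda+\tfrac12\nabla^2(U^2). \tag{B.1}
$$
Here and below, $\nabla^2$ is the Laplacian.

The limit $U$ is not identically zero. Indeed, $D_m$ contains 16 disjoint cubes of side $d_0$ within a bounded distance of the origin. By inequality 4.14, the unchanged functions have total weight at least 7 on them.

On the other hand, $U$ vanishes on a subset of $D_\infty$ of positive measure. To see this, take a weak limit of the indicators of $Q\cap\{\psi''\ne0\}$ for the chosen boxes. It is nonnegative, vanishes outside $\overline{D_\infty}$, has positive integral, and is orthogonal to $U$. Move the origin to a Lebesgue density point of $\{U=0\}$ in $D_\infty$.

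### B.2 Variation of the Domain

Let $0\le\varphi\in C_c^\infty(\mathbb R^4)$, and put $\Theta(z)=\varphi(z)z$ and $\Phi_\tau(z)=z+\tau\Theta(z)$. For small $\tau>0$, this is a diffeomorphism. For large $m$, the domain $D_m$ is convex and contains the origin, so $\Phi_\tau(z)\in D_m$ implies $z\in D_m$. The functions $\psi_i\circ\Phi_\tau$ are therefore admissible after normalization.

A change of variables shows that the Rayleigh quotient of $\psi_i\circ\Phi_\tau$ equals
$$
\nu_i+\tau\int\Big[\nabla\psi_i\cdot\big(2\,\mathrm D\Theta\,M_m-(\operatorname{div}\Theta)M_m-\Theta\cdot\nabla M_m\big)\nabla\psi_i+\nu_i\psi_i^2\operatorname{div}\Theta\Big]+O(\tau^2n_i),
$$
where $\mathrm D\Theta$ is the Jacobian matrix and $n_i=\int_{\operatorname{supp}\varphi}(|\nabla\psi_i|^2+\psi_i^2)$. The error constant is independent of $i$ and $m$, and $\sum_in_i$ is bounded independently of $m$.

The sum of these quotients is at least $\sum_i\nu_i-\delta_m$. Let $m\to\infty$, divide by $\tau$, and let $\tau\downarrow0$. With the last relation in B.1, we obtain
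$$
2\int \mathrm D\Theta:T\ \ge\ \frac12\int U^2\,\nabla^2\operatorname{div}\Theta. \tag{B.2}
$$

### B.3 Unique Continuation

By the uniform local bounds, a cutoff argument extends inequality B.2 to $\varphi=\Gamma_t=(4\pi t)^{-2}e^{-|z|^2/4t}$. In this case,
$$
\Theta=-2t\nabla\Gamma_t,\qquad \mathrm D\Theta=\Gamma_t\,(I-z\otimes z/2t).
$$
Put $h(t)=\int U^2\Gamma_t>0$. The heat equation and the relations B.1 give
$$
\int\Gamma_t\operatorname{tr}T=\int\Lambda\Gamma_t+\frac12h',\qquad h'=\frac1t\int U\,(z\cdot\nabla U)\,\Gamma_t. \tag{B.3}
$$
The right side of inequality B.2 equals $-th''$. Hence
$$
th''+h'+2\int\Lambda\Gamma_t\ \ge\ \frac1t\int(z\cdot\nabla U)^2\Gamma_t\ \ge\ \frac{t\,h'^2}h,
$$
where the last step is the Cauchy–Schwarz inequality. Since $\Lambda\le CU^2$, it follows that $(th'/h)'\ge-C$. Thus $th'/h$ is bounded above on $(0,1]$. By equation B.3, there is a finite $C'$ with
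$$
t\int|\nabla U|^2\Gamma_t\le C'h(t)\qquad(0<t\le1).
$$

Let $\gamma_t$ be the probability measure with density $\Gamma_t$. Jensen's inequality and the Gaussian logarithmic Sobolev inequality (Gross, 1975) give, in this order,
$$
h\log\frac1{\gamma_t\{U>0\}}\le\int U^2\log\frac{U^2}h\,d\gamma_t\le4t\int|\nabla U|^2d\gamma_t\le4C'h .
$$
So $\gamma_t\{U>0\}\ge e^{-4C'}$ for all $t\le1$. But the origin is a density point of $\{U=0\}$, which implies that $\gamma_t\{U>0\}\to0$ as $t\downarrow0$. This contradiction proves step 4. ∎
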